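# How much can the Bregman distance improve the proximal point method for quasi-equilibrium problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare Bregman functions (kernels) in the proximal point method of Dias Júnior, Santos and Souza, on problems that satisfy their assumptions over a convex body in $\mathbb R^n$. Kernels are identified up to positive factors and affine terms, and are $C^2$ with positive definite Hessians unless stated otherwise. For $n\ge2$ and any two kernels, there is a problem that the first solves in at most three steps, while the second fails to converge from all starting points outside a set of arbitrarily small volume. For $n\ge3$, every analytic kernel is the *only* analytic kernel that converges from all starting points on some problem, and it solves that problem in one step. These examples have merely continuous constraint maps. In the worst case the gain is limited: on a ball with $n\ge2$, as the tolerance of the Euclidean stopping rule tends to zero, no kernel saves more than a quarter of the iterations of the classical method.

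*2020 Mathematics Subject Classification.* 90C33, 65K15, 90C60.

*Key words and phrases.* Quasi-equilibrium problem, proximal point method, Bregman distance, counterexample, lower bound.

## 1. Introduction

Given a convex set $X\subset\mathbb R^n$, a bifunction $f$ and a multivalued map $C$ on $X$, the quasi-equilibrium problem (QEP) asks for $x\in C(x)$ with
$$f(x,y)\ge0\qquad\forall y\in C(x).\tag{1.1}$$
Burachik and Kassay [3] studied a Bregman proximal point method for constant $C$. Santos and Souza [10] treated a moving $C$ with the Euclidean regularization. Dias Júnior, Santos and Souza [4] combined the two and proved that all cluster points of their method solve (1.1).

The theorems of [4] do not distinguish between Bregman functions, but an experiment in that paper favours the Burg and Shannon entropies over the squared norm. Later work extends the method to projected solutions [8] and compares Bregman distances numerically for equilibrium problems on manifolds [11]. This leaves the question of how much can be gained, under the assumptions of [4], by choosing the Bregman function well.

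We answer it in two ways. Call a Bregman function a *kernel*, and call it *regular* if it is $C^2$ with positive definite Hessian. Kernels that differ by a positive factor and an affine term are called *equivalent*.

On a single problem the choice can decide convergence, and no regular kernel dominates another.

* For $n\ge2$ and any two inequivalent regular kernels, there is a problem that the first solves in at most three steps from every starting point. From most starting points, the iterates of the second accumulate on a whole Bregman sphere (Theorem 3.1).
* For $n\ge3$ and any regular analytic kernel, there is a problem that it solves in one step from every starting point. On this same problem, *every* inequivalent regular analytic kernel fails to converge from an open set of starting points (Theorem 3.2). The statement is false for $n=2$, and false if the competing kernels are only required to be $C^\infty$ (Propositions 3.3 and 3.4).

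For the worst case, we count the steps made before the stopping rule $\|x^{k+1}-x^k\|<\epsilon$ of [4] applies.

* If $X$ contains a planar disc of radius $R$ and $\epsilon\le10^{-4}R$, every kernel can be forced to make $R^2/(2500\epsilon^2)$ steps. The kernel need not be regular and may depend on $\epsilon$ (Theorem 4.1).
* For $n\ge2$, every regular kernel can be forced to make $(3\mathcal A/\pi-o(1))\epsilon^{-2}$ steps, where $\mathcal A$ is the largest area of a planar section of $X$ (Theorem 4.3). On a ball this is three quarters of the worst case of the classical method.

The closest example that we know is due to Brito, Lara and Yuan [2, Examples 4.15 and 4.16]. They show that Euclidean proximal iterates can spiral towards a circle when the operator is star-monotone at only one zero. We use the same source of divergence, namely tangential steps that are square summable but not summable. The new point is to construct problems that tell kernels apart.

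Azizian et al. [1] relate the rates of Bregman methods to the local geometry of the kernel, in particular at the boundary of its domain. Our examples stay in the interior. In the lower bound of Dragomir et al. [5] the kernel is part of the hard instance, whereas here the user chooses it. The classical oracle bounds of order $\epsilon^{-2}$ [7] need a dimension that grows with $1/\epsilon$. Ours concern the method of [4] only, and hold already in the plane.

Section 2 fixes the setting. Section 3 compares kernels on a single problem, and Section 4 contains the lower bounds.

## 2. Preliminary

### 2.1. The problem and the method

Throughout, $X\subset\mathbb R^n$ is compact and convex with nonempty interior, and $\|\cdot\|$ is the Euclidean norm. We call (1.1) *admissible* if it satisfies the assumptions of [4]:

(A1) $f$ is continuous on $X\times X$, $f(x,\cdot)$ is convex, $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$;

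(A2) the sets $C(x)\subset X$ are nonempty, closed and convex, and $C$ is lower semicontinuous with closed graph;

(A3) the set $S^*=\{x\in\bigcap_{z\in X}C(z):\ f(x,y)\ge0\ \ \forall y\in\bigcup_{z\in X}C(z)\}$ is nonempty.

The solution set $S$ of an admissible problem is closed and contains $S^*$.

**Definition 2.1.** A *kernel* is a strictly convex $C^1$ function $\varphi$ on an open convex set containing $X$. Its Bregman distance is
$$D_\varphi(y,x)=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle .$$
A kernel is *regular* if it is $C^2$ with positive definite Hessian on $X$, and *analytic* if it is regular and real analytic. Kernels $\varphi,\psi$ are *equivalent* if $\psi-c\varphi$ is affine on $X$ for some $c>0$.

The squared norm is analytic. So are the Burg and Shannon entropies when $X\subset\mathbb R^n_{++}$.

**Algorithm 2.2** ([4, Algorithm 3.2]). Choose $x^0\in X$ and a bounded sequence $\gamma_k>0$. Given $x^k$, let $x^{k+1}\in C(x^k)$ satisfy
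$$f(x^{k+1},y)+\gamma_k\langle\nabla\varphi(x^{k+1})-\nabla\varphi(x^k),\,y-x^{k+1}\rangle\ge0\qquad\forall y\in C(x^k).\tag{2.1}$$

The point $x^{k+1}$ exists by Ky Fan's inequality and is unique by strict monotonicity. We call $\{x^k\}$ a *$\varphi$-run*. A run that meets $S$ is constant from then on. Equivalent kernels have the same runs, after rescaling $\gamma_k$.

**Proposition 2.3** ([4, Theorems 3.8 and 3.9, inequality (3.8)]). *Every run on an admissible problem satisfies*
$$D_\varphi(x^*,x^{k+1})+D_\varphi(x^{k+1},x^k)\le D_\varphi(x^*,x^k)\qquad\forall x^*\in S^*.\tag{2.2}$$
*Moreover, $\|x^{k+1}-x^k\|\to0$ and every cluster point lies in $S$.*

The proofs in [4] use further conditions on $\varphi$ only to get boundedness and to pass from $D_\varphi(x^{k+1},x^k)\to0$ to $\|x^{k+1}-x^k\|\to0$. Both are automatic for compact $X$.

### 2.2. Bregman projections onto segments

Place the origin at a point of $X$. A continuous map $E:X\to X$ defines the *segment problem*
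$$f\equiv0,\qquad C(x)=[0,E(x)].$$
It is admissible, with $0\in S^*$. Whatever $\gamma_k$ is, a step of Algorithm 2.2 sends $x$ to $\Pi_\varphi(x,E(x))$, where
$$\Pi_\varphi(x,e)=\arg\min\{D_\varphi(y,x):\ y\in[0,e]\}.$$
The map $\Pi_\varphi$ is continuous. All our examples are segment problems.

**Lemma 2.4.** *Let $x^0,e_0,\dots,e_{N-1}\in X$ and suppose that $x^{k+1}=\Pi_\varphi(x^k,e_k)\ne x^k$ for $k<N$. Then $x^0,\dots,x^N$ is the beginning of a $\varphi$-run on a segment problem.*

*Proof.* By (2.2) for the constant map $E\equiv e_k$, the numbers $D_\varphi(0,x^k)$ decrease strictly, so the points $x^k$ are distinct. Extend $x^k\mapsto e_k$ to a continuous map $E:X\to X$. □

Let $\varphi$ be regular. For $x\in\operatorname{int}X$ and $u\neq0$, let $\rho_\varphi(x,u)$ be the number $r>0$, when it exists, such that $ru\in\operatorname{int}X$ and
$$\langle\nabla\varphi(ru)-\nabla\varphi(x),u\rangle=0.\tag{2.3}$$
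Then $\Pi_\varphi(x,\lambda u)=\min\{\lambda,\rho_\varphi(x,u)\}\,u$ for $\lambda\ge0$, and $\rho_\varphi(ru,u)=r$. By the implicit function theorem, $\rho_\varphi$ has an open domain, is $C^1$, and is analytic when $\varphi$ is. With $y=\rho_\varphi(x,u)u$, direct calculation gives
$$\nabla_x\rho_\varphi(x,u)=\frac{\nabla^2\varphi(x)u}{\langle\nabla^2\varphi(y)u,u\rangle},\tag{2.4}$$
$$D_\varphi(0,x)-D_\varphi(0,y)=D_\varphi(y,x),\qquad \frac{d}{dr}D_\varphi(0,ru)=r\langle\nabla^2\varphi(ru)u,u\rangle.\tag{2.5}$$

These projections determine the kernel.

**Lemma 2.5.** *Let $n\ge2$, and let $\varphi,\psi$ be regular.*

i) *If $\rho_\varphi=\rho_\psi$ near $(x,u)$, then $\nabla^2\psi$ and $\nabla^2\varphi$ are proportional at every point near $x$.*

ii) *If the Hessians are proportional at every point of a connected open set $V\subset X$, then $\psi-c\varphi$ is affine on $V$ for some $c>0$.*

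*Proof.* i) Let $x'$ be near $x$. By (2.4), every vector near $u$ is an eigenvector of $\nabla^2\varphi(x')^{-1}\nabla^2\psi(x')$. Hence this matrix is scalar.

ii) The $C^1$ map $G=\nabla\psi\circ(\nabla\varphi)^{-1}$ has derivative $c(\xi)I$ on $\nabla\varphi(V)$. Locally, $G_i$ therefore depends only on $\xi_i$, and $c(\xi)=G_1'(\xi_1)=G_2'(\xi_2)$. So $c$ is constant. □

## 3. Bregman PPM with different kernels

We begin with two kernels.

**Theorem 3.1.** *Let $n\ge2$, let $\varphi,\psi$ be inequivalent regular kernels, and let $\eta>0$. There is an admissible problem with the following properties.*

i) *Every $\varphi$-run reaches a solution in at most three steps.*

ii) *For all starting points outside a set of volume less than $\eta$, the cluster set of the $\psi$-run is a whole Bregman sphere $\{x\in X: D_\psi(x^*,x)=d_\infty\}\subset\operatorname{int}X$, with $x^*\in S^*$ and $d_\infty>0$.*

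*Proof.* By Lemma 2.5 ii), there is a closed ball $B\subset\operatorname{int}X$, of volume less than $\eta/2$, at no point of which the Hessians are proportional. Take its centre as the origin and put $d=D_\psi(0,\cdot)$. Choose $a>0$ with $4a<\min_{\partial B}d$. Since $d$ increases along rays, $\{d\le4a\}\subset\operatorname{int}B$.

*Step 1: a $\psi$-run from which $\varphi$ deviates at every step.* By compactness there are $s_*,M>0$ with the following property. Suppose $a\le d(x)\le4a$, $\|u\|=1$ and $s=\|u-x/\|x\|\,\|\le s_*$. Then $\rho_\varphi(x,u)$ and $\rho_\psi(x,u)$ exist, and both projections $y$ satisfy
$$y\in\operatorname{int}B,\qquad \|y-x\|\le Ms,\qquad D_\psi(y,x)\le Ms^2.$$
By (2.4), we may also assume $\langle\nabla_x\rho_\psi(x,u),x\rangle>0$.

Let $s_k=1/(k+k_0)$, with $k_0$ so large that $3s_0\le s_*$ and $9M\sum s_k^2<a$. Since $\sum s_k=\infty$, there are unit vectors $v_k$ with $\|v_{k+1}-v_k\|\le s_k$ that accumulate at every point of the unit sphere.

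Take as parameters a number $\alpha\in(3a,4a)$ and unit vectors $u_k$ with $\|u_k-v_k\|<s_k$. Let $x^0$ be the positive multiple of $u_0$ with $d(x^0)=\alpha$, and set
$$x^{k+1}=\rho_\psi(x^k,u_{k+1})u_{k+1},\qquad y^{k+1}=\rho_\varphi(x^k,u_{k+1})u_{k+1}.$$
By (2.5) and induction, these points are defined and $2a<d(x^k)<4a$.

The parameters form a Baire space in the product topology. For fixed directions, $\|x^k\|$ is strictly increasing in $\alpha$. Hence the continuous map from the parameters to $(x^k,u_{k+1})$ is open. By Lemma 2.5 i) and homogeneity in $u$, the condition $y^{k+1}\ne x^{k+1}$ is therefore open and dense. The same holds for each condition $u_i\ne u_j$ with $i\ne j$. Fix parameters that satisfy all these conditions.

Then $d(x^k)$ decreases strictly to some $d_\infty\ge2a$. Put $K=\{d\le d_\infty\}$ and $Z=\{x^k:k\ge0\}$. The set $K$ is star-shaped about $0$ and disjoint from $Z$, and the cluster set of $\{x^k\}$ is $\partial K$. Let $E_0:B\to K$ be the radial retraction.

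*Step 2: a closed set that avoids $Z$.* Let $\lambda_k=\max\{\|x^{k+1}\|,\|y^{k+1}\|\}$. We define a unit vector $w_k$ and a compact set $F_k\subset B\setminus Z$.

If $\|y^{k+1}\|<\|x^{k+1}\|$, put $w_k=u_{k+1}$ and $F_k=[0,\tfrac12(x^{k+1}+y^{k+1})]$.

Otherwise $y^{k+1}$ lies outside the closed set $K\cup Z$. Take a closed ball $V_k\subset B\setminus Z$ centred at $y^{k+1}$, of radius at most $s_k$. Choose $w_k\notin\{u_j:j\ge0\}$ within $s_k$ of $u_{k+1}$, and so close to it that
$$\Pi_\varphi(x^k,e)\in\operatorname{int}V_k\qquad\forall e\in[\lambda_kw_k,\lambda_ku_{k+1}].$$
Put $F_k=[0,\lambda_kw_k]\cup V_k$.

The largest distance from a point of $F_k$ to $K$ tends to zero. So $F=K\cup\bigcup_kF_k$ is closed, and it is disjoint from $Z$.

Let $z_k$ be the point of $\partial K$ in direction $w_k$. Let $\Gamma_k:[0,1]\to B$ be the polygonal path from $z_k$ through $\lambda_kw_k$ to $\lambda_ku_{k+1}$. In both cases above,
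$$\Pi_\varphi(x,\Gamma_k(\tau))\in F\quad\text{for all }\tau\in[0,1]\text{ and all }x\text{ close enough to }x^k.\tag{3.1}$$

*Step 3: the map $E$.* Choose pairwise disjoint closed balls $B_k\subset B\setminus F$, centred at $x^k$ and of radii $\varrho_k\to0$, on which (3.1) holds. On $B\setminus\bigcup_kB_k$ put $E=E_0$. For $x\in B_k$ let $\tau=2-2\|x-x^k\|/\varrho_k$, and put
$$E(x)=\begin{cases}E_0\big((1-\tau)x+\tau z_k\big),&\tau\le1,\\ \Gamma_k(\tau-1),&\tau\ge1.\end{cases}$$
Then $E=E_0$ on $\partial B_k$ and $\sup_{B_k}\|E-E_0\|\to0$. Hence $E$ is continuous on $B$.

For $x\in X\setminus B$, let $z$ be the point of $\partial K$ on $[0,x]$. Strict convexity gives $\langle\nabla\psi(x)-\nabla\psi(z),z\rangle>0$. Since $z$ is a cluster point of $\{x^k\}$, the relatively open sets
$$G_k=\{x\in X\setminus B:\ \langle\nabla\psi(x)-\nabla\psi(x^k),x^k\rangle>0\}$$
cover $X\setminus B$. Choose finitely many disjoint compact sets $Q_k\subset G_k$ that cover $X\setminus B$ up to volume $\eta/2$. Put $E=x^k$ on $Q_k$, and extend $E$ to a continuous map $X\to B$ by Tietze's theorem.

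In the resulting segment problem, every point of $K$ is a solution. A $\varphi$-step maps $X$ into $B$, maps $B$ into $F$, and maps $F$ into $K$. This proves i). A $\psi$-step maps $Q_k$ to $x^k$ and maps $x^k$ to $x^{k+1}$. This proves ii). □

The preceding problem depends on $\psi$. The next one excludes all analytic competitors at once. The idea is to record, in a slight tilt of the segment $C(x)$, the place where a $\varphi$-step would land. A run that lands there has found a solution. A run that lands at a different place is moved on.

**Theorem 3.2.** *Let $n\ge3$ and let $\varphi$ be an analytic kernel. There is an admissible problem with the following properties.*

i) *Every $\varphi$-run reaches a solution in one step.*

ii) *For every analytic kernel $\psi$ not equivalent to $\varphi$, there is a nonempty open set of starting points from which the $\psi$-run does not converge, whatever the parameters $\gamma_k$ are.*

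*Proof.* The method is invariant under affine changes of coordinates. After such a change and a rescaling of $\varphi$, we may assume that $X$ contains the ball $\{\|x\|\le10\}$ and that $\|\nabla^2\varphi-I\|\le1/100$ on this ball.

Write points with positive last coordinate as $x=r\,u(\theta)$, where $u(\theta)=(\theta,1)$ and $\theta\in\mathbb R^{n-1}$. We call $r$ the *height* of $x$. Let
$$W=\{r\,u(\theta):\ 0<r\le3,\ \|\theta\|\le1/10\}.$$
For $x\in W$ of height $r$ and $\|\theta'\|\le1/5$, the Hessian bound shows that $\rho_\varphi(x,u(\theta'))$ exists, lies in $[0.9r,1.1r]$, and is Lipschitz in $\theta'$ uniformly in $x$.

*Step 1: a surface.* Fix positive numbers $\alpha_1=1,\alpha_2,\dots,\alpha_{2n-3}$ that are linearly independent over $\mathbb Q$. For $j\ge j_0$ put
$$(a_j,b_j,c_j)=(j^{-\alpha_1},\dots,j^{-\alpha_{2n-3}})\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R^{n-2},\qquad \ell_j=2^{-j}.$$
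Every analytic function $H\not\equiv0$ on a ball about the origin of $\mathbb R^{2n-3}$ satisfies
$$|H(a_j,b_j,c_j)|\ge j^{-\beta}\quad\text{for some }\beta\text{ and all large }j.\tag{3.2}$$
Indeed, distinct monomials give distinct powers of $1/j$, and only finitely many of the exponents lie below any given bound. So one term of the Taylor series dominates the sum of the others.

For large $j_0$, the intervals $I_j=[a_j,a_j+\ell_j]$ are disjoint and lie in $J=[0,1/100]$. Choose continuous maps $g:J\to\mathbb R^{n-2}$ and $\delta:J\to[0,\ell_{j_0}]$ with $\|g\|\le1/100$ and
$$g(\sigma)=b_j+(\sigma-a_j)c_j,\qquad\delta(\sigma)=\ell_j\qquad(\sigma\in I_j).$$
Fix a unit vector $w\in\mathbb R^{n-2}$. For $\sigma\in J$ and $t\in[0,4]$ define
$$\theta(\sigma,t)=\big(\sigma,\ g(\sigma)+\delta(\sigma)\,t\,w\big),\qquad U(\sigma,t)=u(\theta(\sigma,t)).$$
The surface is
$$\Sigma=\{t\,U(\sigma,t):\ \sigma\in J,\ 0\le t\le2\}.$$

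Take $j_0$ so large that $\|\theta(\sigma,t)\|\le1/20$ and that $t\mapsto\rho_\varphi(x,U(\sigma,t))$ is a $\frac12$-contraction of $[0,4]$ for all $x\in W$ and $\sigma\in J$. Its fixed point $R(x,\sigma)$ depends continuously on $(x,\sigma)$.

*Step 2: the problem.* In each $I_j$ choose a nonconvergent sequence of distinct points $\sigma_{j,k}$, $k\ge1$, with
$$\frac{\ell_j}{4k}\le|\sigma_{j,k+1}-\sigma_{j,k}|\le\frac{\ell_j}{2k}.\tag{3.3}$$
This is done by moving back and forth between the ends of $I_j$, which is possible because the harmonic series diverges. Define
$$A_{j,k}=\Big\{r\,U(\sigma_{j,k},t):\ 1\le t\le\tfrac32,\ \ \ell_je^{-k}\le|r-t|\le\sqrt{\ell_j}/k\Big\}.$$
These sets are compact and pairwise disjoint. They miss $\Sigma$ because $r\ne t$ and $\delta>0$ on $I_j$, and they approach $\Sigma$ uniformly as $j+k\to\infty$. Each of them is thus at positive distance from the union of $\Sigma$ and the others. So they have pairwise disjoint compact neighbourhoods $A'_{j,k}\subset W\setminus\Sigma$ that still approach $\Sigma$ uniformly.

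Put $\Xi=\sigma_{j,k+1}$ on $A'_{j,k}$, and $\Xi(t\,U(\sigma,t))=\sigma$ on $\Sigma\cap W$. The domain of $\Xi$ is closed in $W$, and $\Xi$ is continuous on it by (3.3). Extend $\Xi$ to a continuous map $W\to J$.

Let $\lambda:W\to[0,2]$ be continuous with $\lambda\le2r$, equal to $\min\{2r,2\}$ where $\|\theta\|\le1/20$ and $r\le2$, and equal to $0$ where $\|\theta\|=1/10$ or $r=3$. For $x\in W$ define
$$t(x)=\min\{\lambda(x),R(x,\Xi(x))\},\qquad E(x)=\lambda(x)\,U(\Xi(x),t(x)),$$
and put $E=0$ on $X\setminus W$. Then $E:X\to X$ is continuous. We take the corresponding segment problem.

*Step 3: proof of i).* From $x\notin W$ the step goes to the solution $0$. Let $x\in W$, $\sigma=\Xi(x)$ and $t=t(x)$. If $t=R(x,\sigma)$, then $\rho_\varphi(x,U(\sigma,t))=t\le\lambda(x)$. Otherwise $t=\lambda(x)<R(x,\sigma)$, and the contraction property gives $\rho_\varphi(x,U(\sigma,t))>t$. In both cases the step ends at $y=t\,U(\sigma,t)\in\Sigma$.

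If $y\neq0$, then $\Xi(y)=\sigma$, $R(y,\sigma)=t$ and $\lambda(y)\ge t$. Hence $y\in[0,E(y)]$, so $y$ is a solution.

*Step 4: the discrepancy of $\psi$.* Let $\psi$ be analytic and not equivalent to $\varphi$. For $c\in\mathbb R^{n-2}$ and $s\in\mathbb R$ put
$$\Delta(r,\theta,c,s)=(\rho_\psi-\rho_\varphi)\big(r\,u(\theta),\ u(\theta+s(1,c))\big).$$
This function is analytic near $(5/4,0,0,0)$. If it vanished identically, Lemma 2.5 and analytic continuation would make the kernels equivalent. So $\Delta=s^m\widetilde\Delta$ for some integer $m$ and some analytic $\widetilde\Delta$ that is not identically zero on $\{s=0\}$.

Fix $r_0\in[1.2,1.3]$ with $\widetilde\Delta(r_0,\cdot,\cdot,0)\not\equiv0$. Apply (3.2) to this function, and note that $\sqrt{\ell_j}$ decays faster than any power of $j$. For all large $j$ we obtain
$$|\Delta(r,\theta,c,s)|\ge\tfrac12j^{-\beta}|s|^m\tag{3.4}$$
whenever $|r-r_0|$, $\|\theta-(a_j,b_j)\|$, $\|c-c_j\|$ and $|s|$ are all at most $5\sqrt{\ell_j}$.

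*Step 5: proof of ii).* Below, $M$ and the implied constants may depend on $\psi$, but not on $j$ or $k$. Fix a large $j$ and write $\ell=\ell_j$.

Let $x=r\,U(\sigma_{j,k},t)\in A_{j,k}$ with $|r-r_0|\le\sqrt\ell$. Set
$$s=\sigma_{j,k+1}-\sigma_{j,k},\quad t^+=R(x,\sigma_{j,k+1}),\quad\theta=\theta(\sigma_{j,k},t),\quad\theta^+=\theta(\sigma_{j,k+1},t^+).$$
Then $E(x)=2u(\theta^+)$ and
$$\theta^+-\theta=s(1,c),\qquad c=c_j+\frac{\ell\,(t^+-t)}{s}\,w.$$
We have $|t^+-r|\le M\|\theta^+-\theta\|$, and $|r-t|\le4|s|/\sqrt\ell$ by (3.3). Therefore
$$\ell\,|t^+-t|\le M\ell\,\|\theta^+-\theta\|+4\sqrt\ell\,|s|.$$
For large $j$, this gives first $\|\theta^+-\theta\|\le2|s|$ and then $\|c-c_j\|\le5\sqrt\ell$. Also $\|\theta-(a_j,b_j)\|\le4\ell$, so (3.4) applies.

The $\psi$-step from $x$ ends at $x^+=r^+u(\theta^+)$, where $r^+=\rho_\psi(x,u(\theta^+))=r+O(\ell/k)$. Since $r^+-t^+=\Delta(r,\theta,c,s)$,
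$$\tfrac12j^{-\beta}\Big(\frac{\ell}{4k}\Big)^m\le|r^+-t^+|=O(\ell/k).$$
For $k$ at least some $k_0=k_0(j)$, the left side exceeds $\ell e^{-k-1}$. The right side is less than $\sqrt\ell/(k+1)$, and $1<t^+<3/2$. Hence $x^+\in A_{j,k+1}$, and the inequalities defining this set hold strictly. Moreover $\|x^+-x\|=O(\ell/k)$.

Now start a $\psi$-run in $A_{j,k}$, $k\ge k_0$, at a height within $\sqrt\ell/2$ of $r_0$. As long as the preceding argument applies, the total change of $D_\psi(0,\cdot)$ is $O(\ell^2\sum k^{-2})$ by (2.5), and $\theta$ stays in a set of diameter $O(\ell)$. By the second formula in (2.5), the height stays within $O(\ell)<\sqrt\ell/2$ of its initial value. By induction, the run visits $A_{j,k+1},A_{j,k+2},\dots$ in turn. On $A_{j,i}$ we have $x_n\ge1$ along the run and $x_1/x_n=\sigma_{j,i}$. So the run does not converge.

Finally, take $\bar x\in A_{j,k_0}$ of height $r_0$. Near $\bar x$ the map $\Xi$ is constant, and $t^+,r^+$ depend continuously on $x$. So one step sends a whole neighbourhood of $\bar x$ into $A_{j,k_0+1}$, at heights within $\sqrt\ell/2$ of $r_0$. This proves ii). □

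Both restrictions in Theorem 3.2 are necessary. First, no problem can exclude all smooth competitors.

**Proposition 3.3.** *Let $\varphi$ be regular, and suppose that every $\varphi$-run on an admissible problem converges. Then the same is true for some inequivalent regular kernel $\psi=\varphi+b$ with $b\in C^\infty$.*

*Proof.* If $S=X$, all runs are constant and there is nothing to prove. Otherwise take a closed ball $B\subset\operatorname{int}X\setminus S$ and a nonzero $b\in C^\infty$ supported in $B$, so small that $\psi=\varphi+b$ is regular. The two kernels agree on an open subset of $X$ but not on all of $X$, so they are not equivalent. By Proposition 2.3, a $\psi$-run eventually stays outside $B$. From then on it is a $\varphi$-run, by (2.1). □

Second, the theorem fails in the plane.

**Proposition 3.4.** *Let $n=2$. Suppose that some kernel, with a fixed $\gamma_0$, solves an admissible problem in one step from every starting point. Then for all but countably many $\mu>0$, every run with the kernel $x_1^2+\mu x_2^2$ converges.*

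*Proof.* Let $T$ be the step map of the given kernel. Its graph is closed by (A1), (A2) and uniqueness in (2.1). So $T$ is a continuous retraction of $X$ onto $S$.

Put the origin at a point of $S^*$, and consider a nonconvergent run with parameter $\mu$. Its cluster set lies on an ellipse $x_1^2+\mu x_2^2=\text{const}$ by (2.2). It is connected, because the run is bounded and its steps tend to zero. So it contains an arc. This arc lies in $S$. It misses $\operatorname{int}S$, since otherwise the run would become constant.

Suppose that this happens for uncountably many $\mu$. Then uncountably many of the arcs contain polar graphs $r=h_\mu(\vartheta)$ over one compact interval $I$ of length less than $\pi$. By separability of $C(I)$, a sequence of distinct functions $h_i$ of this family converges uniformly to a member $h$. Two of the ellipses meet in at most four points. We can therefore fix $\vartheta_0\in\operatorname{int}I$ at which all the values $h_i(\vartheta_0)$ differ.

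Take three large indices, and let $z$ be the middle one of the three points at angle $\vartheta_0$. Join the ends of the other two graphs by radial segments. This gives a loop $\Gamma$ in $X$ with winding number $\pm1$ about every point near $z$.

The map $T$ fixes the two graphs. The radial segments and their images lie in small discs about the ends of the graph of $h$, away from $z$. So $T\circ\Gamma$ has the same winding numbers near $z$. Since $T\circ\Gamma$ is contractible in $T(X)=S$, we get $z\in\operatorname{int}S$, a contradiction. □

## 4. Number of iterates

Let $N_\varphi(\epsilon)$ be the supremum, over all admissible problems on $X$ and all $\varphi$-runs, of the number of steps made before the first step of length less than $\epsilon$. For the classical kernel $\frac12\|x\|^2$, inequality (2.2) gives
$$N_\varphi(\epsilon)\le(\operatorname{diam}X)^2/\epsilon^2.\tag{4.1}$$
No kernel improves the exponent.

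**Theorem 4.1.** *Let $X$ contain a planar disc of radius $R$, and let $0<\epsilon\le10^{-4}R$. Every kernel $\varphi$ satisfies $N_\varphi(\epsilon)\ge R^2/(2500\,\epsilon^2)$.*

*Proof.* Restrict $\varphi$ to the plane of the disc, put the origin at its centre, and scale so that $R=2$. After passing to an equivalent kernel and rotating, we may assume that $\varphi\ge\varphi(0)=0$ and that the maximum of $\varphi$ on the unit disc is $\varphi(1,0)=1$. Convexity gives $\varphi(x)\le\|x\|$ on the unit disc. Since $\nabla\varphi(1,0)$ is parallel to $(1,0)$, it also gives $\varphi\ge1$ on the line $x_1=1$.

Let $x^*=(-2,0)$, and let $L_m=\{x^*+t(1,m):0\le t\le3\}$ for $0\le m\le1/8$. For $x=x^*+t(1,m)$ with $t>0$, write
$$p=\langle\nabla\varphi(x),(1,m)\rangle,\qquad q=\partial_2\varphi(x),\qquad d=tp-\varphi(x)=D_\varphi(x^*,x)-\varphi(x^*).$$
On $L_m$ we have $\varphi\ge0$ everywhere, $\varphi\le1/4$ at $t=2$, and $\varphi\ge1$ at $t=3$. By convexity,
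$$p\le\tfrac14\ \text{ and }\ d\le\tfrac14\quad\text{for }t\le1,\qquad d\ge\tfrac54\quad\text{for }t=3.\tag{4.2}$$
The gradient inequality between $x$ and the points $(0,\pm1)$ gives $|q|\le1+d-2p+2mq$. Therefore
$$d\le\tfrac54\ \text{ and }\ p\ge0\quad\Longrightarrow\quad|q|\le3.\tag{4.3}$$

Put $\alpha=1.01\epsilon$. Let $x\in L_m$ satisfy $1\le d(x)\le5/4$, so that $t(x)>1$, $p(x)\ge1/3$ and $|q(x)|\le3$. Let $y$ be the Bregman projection of $x$ onto $L_{m'}$, where $m'=m\pm\alpha\in[0,1/8]$. Then
$$\|y-x\|\ge\alpha/\sqrt{1+1/64}\ge\epsilon .$$
We have $d(y)<d(x)$ and $\langle\nabla\varphi(x),(1,m')\rangle\ge1/3-3\alpha>1/4$. So (4.2) gives $1<t(y)<3$. Hence $p(y)=\langle\nabla\varphi(x),(1,m')\rangle>0$, and $|q(y)|\le3$ by (4.3). It also follows that
$$\nabla\varphi(y)-\nabla\varphi(x)=(q(y)-q(x))\,(-m',1).$$
Consequently,
$$0<d(x)-d(y)=D_\varphi(y,x)\le\langle\nabla\varphi(y)-\nabla\varphi(x),y-x\rangle=t(x)\,(m'-m)\,(q(y)-q(x)).\tag{4.4}$$

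Start on $L_0$ at a point with $d=5/4$. Project successively onto $L_\alpha,L_{2\alpha},\dots,L_{M\alpha}$, where $M=\lfloor1/(8\alpha)\rfloor$. Then sweep back to $L_0$ in the same way, and repeat.

Within a sweep, $m'-m$ is constant. Bounding $t(x)$ by $3$ in (4.4) and telescoping, we see that $d$ falls by at most $18\alpha$ during a sweep or any initial part of it. So $d\ge1$ throughout the first $\lfloor1/(72\alpha)\rfloor$ sweeps. They contain
$$\Big\lfloor\frac1{8\alpha}\Big\rfloor\Big\lfloor\frac1{72\alpha}\Big\rfloor\ge\frac1{625\,\epsilon^2}$$
steps of length at least $\epsilon$. Lemma 2.4, with the origin at $x^*$, completes the proof. □

For regular kernels we can come close to the constant in (4.1). Put
$$\Lambda(\varphi)=\liminf_{\epsilon\to0}\ \epsilon^2N_\varphi(\epsilon).$$
The next lemma adapts the familiar slowness of alternating projections between two lines at a small angle; see [6].

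**Lemma 4.2.** *Let $\varphi$ be regular and let $Y$ be a two-dimensional section of $X$. Let $A(x)$ be the $2\times2$ Hessian of the restriction of $\varphi$ to $Y$, and for a unit vector $u$ parallel to $Y$ put*
$$\kappa(x,u)=\frac{\|A(x)u\|^2}{\det A(x)}.$$
*If the chord $[x^*,x^*+\ell u]$ of $Y$ meets the relative interior of $Y$, then*
$$\Lambda(\varphi)\ge2\int_0^\ell t\,\kappa(x^*+tu,u)\,dt.\tag{4.5}$$

*Proof.* Work in the plane of $Y$, with $x^*=0$, and fix a small $\tau>0$. All estimates below are uniform for $x=tu$ with $\tau\le t\le\ell-\tau$.

Let $u_\alpha$ be $u$ rotated by the angle $\alpha$. Put $y=\rho_\varphi(x,u_\alpha)u_\alpha$ and $x'=\rho_\varphi(y,u)u=t'u$. Differentiating (2.3) at $\alpha=0$ gives
$$y=x+\alpha v+o(\alpha),\qquad\|v\|\ge t,\qquad\langle A(x)v,u\rangle=0 .$$
By (2.4), $x'=x+o(\alpha)$.

Choose $\alpha=(1+\tau)\epsilon/\|v\|$. Both steps then have length $(1+\tau+o(1))\epsilon$, which is at least $\epsilon$ when $\epsilon$ is small. With $e=v/\|v\|$, formula (2.5) yields
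$$(t-t')\,t\,\langle A(x)u,u\rangle=(1+o(1))(1+\tau)^2\epsilon^2\langle A(x)e,e\rangle .$$
The unit vector $e$ is orthogonal to $Au$, so $\langle Ae,e\rangle=\det A\,\langle Au,u\rangle/\|Au\|^2$. It follows that
$$\int_{t'}^ts\,\kappa(su,u)\,ds=(1+o(1))(1+\tau)^2\epsilon^2 .$$
Repeat this pair of steps from $t=\ell-\tau$ until $t<\tau$, and apply Lemma 2.4. Then let $\epsilon\to0$ and afterwards $\tau\to0$. □

A kernel can make $\kappa$ small in some directions, but its harmonic mean over all directions is always $1$. This leads to the last result.

**Theorem 4.3.** *Let $n\ge2$, and let $\mathcal A$ be the largest area of a planar section of $X$. Every regular kernel satisfies*
$$\Lambda(\varphi)\ge\frac3\pi\,\mathcal A,$$
*while the classical kernel has $\Lambda=(\operatorname{diam}X)^2$. In particular, the classical value exceeds $\Lambda(\varphi)$ by a factor of at most $4/3$ if $X$ is a ball, and at most $\pi/\sqrt2$ if $X$ is a cube.*

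*Proof.* Let $Y$ be a section of area $\mathcal A$. Consider a chord $G$ of $Y$ that meets its relative interior, with length $\ell$ and direction $u$. Averaging (4.5) over the two orientations of $G$ gives $\Lambda(\varphi)\ge\ell\int_G\kappa(x,u)\,ds$. By the Cauchy–Schwarz inequality,
$$\ell^3\le\Lambda(\varphi)\int_G\frac{ds}{\kappa(x,u)}.\tag{4.6}$$

Parametrize lines by their direction $u_\vartheta$, $0\le\vartheta<\pi$, and their signed distance $p$ from the origin. Crofton's formula for the cubes of chords [9, Chapter 4] states that
$$\iint\ell^3\,dp\,d\vartheta=3\mathcal A^2 .$$
On the other hand, for every $x\in Y$,
$$\int_0^\pi\frac{d\vartheta}{\kappa(x,u_\vartheta)}=\det A(x)\cdot\operatorname{area}\{z:\|A(x)z\|\le1\}=\pi .$$
Integrating (4.6) over all lines and using Fubini's theorem, we obtain $3\mathcal A^2\le\pi\mathcal A\,\Lambda(\varphi)$.

For the classical kernel $\kappa\equiv1$, so (4.1) and (4.5) give $\Lambda=(\operatorname{diam}X)^2$. A ball of radius $R$ has $\mathcal A=\pi R^2$ and squared diameter $4R^2$. The unit cube has squared diameter $n$ and contains a rectangle of area $\sqrt{\lfloor n/2\rfloor\lceil n/2\rceil}\ge\sqrt2\,n/3$. □

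**Example 4.4.** Let $X=[a,b]^2$ with $a=0.1$ and $b=20$, the box from which the starting points in [4] are drawn. Apply (4.5) to horizontal chords that tend to the top edge, with $x^*$ at the right end. On that edge $\kappa=b/x_1$ for the Shannon entropy and $\kappa=b^2/x_1^2$ for the Burg entropy. Integration gives:

| Kernel | $\Lambda(\varphi)$ |
|---|---|
| Squared norm | $2(b-a)^2=792.02$ |
| Shannon entropy | at least $2b\,(b\log(b/a)-b+a)>3442$ |
| Burg entropy | at least $2b^2(b/a-1-\log(b/a))>154900$ |
| Any regular kernel | at least $3(b-a)^2/\pi>378$ |

The two entropies did slightly better than the squared norm on the test problem of [4]. In the worst case on this box, they need asymptotically more than $4$ and $195$ times as many steps, respectively.

**Remark 4.5.** We have not determined whether the factor $4/3$ can be replaced by $1$, that is, whether the classical kernel is exactly optimal on a ball. The bounds of this section concern the Euclidean stopping rule. Our constraint maps satisfy the continuity assumption of [4], and no Lipschitz bound on them is claimed.
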